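# Exact Semidefinite Projection via Three-Dimensional Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multivariate Projection Unit (MPU) replaces ReLU by the projection onto a second-order cone, so that a network layer can perform one step of Projected Gradient Descent (PGD). We determine what such a layer computes when it is iterated to convergence. For strongly convex quadratic problems over products of three-dimensional cones, the affine readouts of the solution are exactly the functions generated from affine functions by linear combinations, maxima and perspectives of Nash functions. Positive semidefinite cones of arbitrary order give the same class. In particular, the projection onto the semidefinite cone can be read off exactly from one such problem, although from order three on that cone has no second-order cone representation. We further prove that a single MPU projecting onto a second-order cone representable set computes precisely the Lipschitz semialgebraic maps.

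## 1 Introduction

The activation function decides which maps a neural network can represent exactly. For ReLU, these are the continuous piecewise affine maps [2]. Li et al. [1] observed that a ReLU layer has the form of one PGD iteration over the nonnegative orthant. They arranged the possible constraint sets in a hierarchy that rises through Quadratic Programming (QP) and Second-Order Cone Programming (SOCP) to Semidefinite Programming (SDP). Their MPU occupies the SOCP level, with cones of dimension two or three.

A PGD iteration is designed to be repeated, which suggests two questions. What does an MPU layer compute when it is run to convergence? Would semidefinite cones compute more?

The theory of convex sets suggests that they would. The $3\times3$ semidefinite cone has no representation by finitely many second-order cones [3], and each increase in matrix size gives new sets [4]. We show that the hierarchy of *functions* nevertheless stops at the three-dimensional cone. Related works are discussed in Appendix E.

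Our contributions are the following:

- We characterize the maps computed by PGD over three-dimensional cones, and prove that semidefinite cones, nonsymmetric weights and composition add nothing. In particular, one weight-tied MPU layer converges linearly to the semidefinite projection.
- We prove that a shallow Feedforward Neural Network (FNN) with one MPU, projecting onto a second-order cone representable set, represents exactly the Lipschitz semialgebraic maps.
- As the main step toward the second result, we show that a Lipschitz inequality for a semialgebraic function on a bounded set can always be certified with $2\times2$ positive semidefinite matrices, after enlarging its constant.

## 2 Multivariate Activation at Convergence

This section defines the model, introduces the two notions used to analyze it, and states the characterization. All weights are real.

### 2.1 Motivation: MPU Layers and Projected Gradient Descent

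Let $\Pi_{\mathbb S}$ denote the Euclidean projection onto a closed convex set $\mathbb S$. As in [1], $C_\alpha^{(m)}\subset\mathbb R^m$ is the circular cone with half-apex angle $\alpha\in(0,\pi/2)$. We write $\mathsf S^n_+$ for the cone of positive semidefinite $n\times n$ matrices, with the trace inner product. The cones $C^{(3)}_\alpha$ and $\mathsf S^2_+$ are linearly isomorphic.

Consider the problem
$$\min_z\ \tfrac12z^\top Pz+q(x)^\top z\quad\text{s.t. } z\in\mathbb S,\tag{1}$$
where $P$ is symmetric positive definite and $q$ is an affine function of the input $x\in\mathbb R^d$. If $\|I-\gamma P\|_2<1$, the recurrent layer
$$z^{(l)}=\Pi_{\mathbb S}\big((I-\gamma P)z^{(l-1)}-\gamma q(x)\big)\tag{2}$$
converges linearly to the unique solution $z^*(x)$. For $\mathbb S=(C_\alpha^{(3)})^N$, it is a layer of $N$ three-dimensional MPUs.

**Definition 1.** A map $f:\mathbb R^d\to\mathbb R^k$ is *computed by PGD over $\mathbb S$* if there are $P$, $q$ and an affine map $L$ such that $f(x)=L(z^*(x))$ for all $x$.

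For polyhedral $\mathbb S$, the map $z^*$ is piecewise affine [5]. This covers ReLU and two-dimensional MPUs, so dimension three is the first new case.

### 2.2 Method

A *Nash function* is an analytic function with semialgebraic graph.

**Definition 2 (Nash lattice).** A vector space $\mathcal L$ of real functions on a set is a *Nash lattice* if it is closed under pointwise maxima and under the following *perspective* operation. Let $t\ge0$ be a function, let $\phi$ map $\{t>0\}$ into a compact set $K\subset\mathbb R^n$, and let $\Phi$ be Nash near $K$. Then
$$t,\ t\phi_1,\dots,t\phi_n\in\mathcal L\quad\Longrightarrow\quad t\,\Phi(\phi)\in\mathcal L,$$
where all products are zero on $\{t=0\}$. For $D\subset\mathbb R^d$, let $\mathcal N(D)$ be the smallest Nash lattice on $D$ containing the affine functions.

**Example 1.** The norm $\|h\|$ is a perspective with $t=\|h\|_\infty$. Now let $h$ be the component of a vector orthogonal to the axis of $C_\alpha^{(m)}$. The MPU computes a new axial coordinate and a new radius $\varrho\in[0,\|h\|]$ as piecewise linear functions of the old ones. It then replaces $h$ by $\varrho h/\|h\|$, which is the perspective of a product. Hence the components of $\Pi_{C_\alpha^{(m)}}$ belong to $\mathcal N(\mathbb R^m)$.

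The second notion concerns functions of a pair of points $(x,x')$. Throughout, **a prime denotes evaluation at the second point**. Thus $g=g(x)$, $g'=g(x')$ and $\Delta g=g-g'$.

**Definition 3 (Conic kernel).** A function $T:U\times U\to\mathbb R$ is a *conic kernel* if
$$T(x,x')=\sum_{j=1}^N\operatorname{tr}\big(A_j(x)B_j(x')\big)\tag{3}$$
for some maps $A_j,B_j:U\to\mathsf S^2_+$. We write $T_1\preceq T_2$ if $T_2-T_1$ is conic.

If a conic kernel vanishes on the diagonal, then $A_j(x)$ and $B_j(x)$ are complementary. We will make them the solution and the multiplier of (1).

**Example 2 (Squaring).** Let $|a|\le1/\sqrt6$ and $c=\sqrt{1-a^2}$. The kernel
$$T=(1-cc'-aa')(1+2cc'-6aa')\tag{4}$$
vanishes on the diagonal. It is conic, because
$$1-cc'-aa'=\tfrac12\operatorname{tr}\left[\begin{pmatrix}1+c&a\\a&1-c\end{pmatrix}\begin{pmatrix}1-c'&-a'\\-a'&1+c'\end{pmatrix}\right]$$
and $1-6aa'=\frac12\sum_\pm(1\pm\sqrt6a)(1\mp\sqrt6a')$. Appendix B turns this kernel into a problem (1) that computes $a^2$ on the given interval.

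### 2.3 Expressive Capability of PGD with Cone Activation

The following theorem is proved in Appendix B.

**Theorem 1 (Three-dimensional cones suffice).** Fix $\alpha\in(0,\pi/2)$. For $f:\mathbb R^d\to\mathbb R^k$, the following are equivalent.

1. $f$ is computed by PGD over $(C^{(3)}_\alpha)^N$ for some $N$.
2. $f$ is computed by PGD over a finite product of semidefinite cones.
3. $f$ is an affine function of the fixed point of $z=\Pi_{\mathbb S}(Wz+b(x))$, where $\mathbb S$ is a finite product of semidefinite cones, $b$ is affine, and $W$ is any linear map with $\|W\|_2<1$.
4. Every component of $f$ belongs to $\mathcal N(\mathbb R^d)$.

**Corollary 1.** The maps computed by PGD over products of $C_\alpha^{(3)}$ are closed under composition. They include $\Pi_{\mathsf S^n_+}$ for every $n$, and every FNN activated by projections onto circular or semidefinite cones. Every function that is Nash near a compact set agrees with one of them on that set.

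**Remark 1.** Corollary 1 is consistent with Fawzi's theorem [3], which only excludes a readout tied to the input weights. Suppose that $q(x)=-L^\top x$ and $Lz^*(x)=\Pi_{\mathsf S^3_+}(x)$ with $L$ linear. Optimality gives $z^{*\top}Pz^*=\langle x,Lz^*\rangle$. The projection therefore vanishes exactly when $z^*=0$, that is, when $-L^\top x$ lies in the dual cone of $\mathbb S$. This would represent $-\mathsf S^3_+$ by second-order cones. Untied weights are thus essential.

**Remark 2.** Every member of $\mathcal N(\mathbb R)$ equals a convergent power series in $x$ on some interval $(0,\varepsilon)$, since the defining operations preserve this property. Hence the Lipschitz function $\min(|x|,|x|^{3/2})$ lies outside the class of Theorem 1.

## 3 Extension: MPUs with Auxiliary Variables

The general definition of an MPU in [1] allows other sets than circular cones. At the SOCP level, the natural choice is the following standard class.

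**Definition 4.** A set is *second-order cone representable* if it is a linear image of the solution set of finitely many $2\times2$ linear matrix inequalities.

Projecting onto such a set is an SOCP whose auxiliary variables do not enter the objective. This removes the limitation in Remark 2.

**Theorem 2 (One unit suffices).** A map $f:\mathbb R^d\to\mathbb R^k$ is Lipschitz and semialgebraic if and only if
$$f(x)=W^{(2)}\Pi_{\mathbb S}(W^{(1)}x)\quad\text{for all }x\in\mathbb R^d$$
for some matrices $W^{(1)},W^{(2)}$ and some nonempty closed second-order cone representable set $\mathbb S$. One can take $\mathbb S\subset\mathbb R^{d+k+2}$ and $W^{(1)}x=(x,0)$.

The proof, in Appendix D, rests on the next result, which is proved in Appendix C.

**Theorem 3 (Conic Lipschitz certificates).** Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and semialgebraic. On every bounded set there is $\lambda>0$ such that $(\Delta f)^2\preceq\lambda\|\Delta x\|^2$.

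Li et al. also propose proximal operators as a source of new activation functions. The proximal operator of a proper closed convex semialgebraic function is Lipschitz and semialgebraic, so Theorem 2 applies.

**Corollary 2.** An FNN from $\mathbb R^d$ to $\mathbb R^k$ of any depth, activated by such proximal operators, equals a shallow FNN with one MPU that projects onto a second-order cone representable subset of $\mathbb R^{d+k+2}$.

**Example 3.** The corollary covers the projection onto the copositive cone. From order five on, this cone does not even have a semidefinite representation [6].

## 4 Conclusion

For exact representation by PGD, passing from polyhedra to the three-dimensional cone is a strict gain, while passing further to semidefinite cones gains nothing. With auxiliary variables, second-order cones reach every Lipschitz semialgebraic map. Our proofs use compactness and give no useful bound on the number of cones or the condition number of $P$, so they do not yield faster SDP algorithms. Whether $\Pi_{\mathsf S^n_+}$ can be computed with polynomially many three-dimensional cones remains open.

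## References

[1] J. Li, Y. Cheng, Y. Lu, Z. Xia, Y. Mo, G. Huang. Generalized activation via multivariate projection. arXiv:2309.17194.

[2] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[3] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.

[4] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.

[5] A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38, 2002.

[6] M. Bodirsky, M. Kummer, A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv preprint, 2022.

[7] C. Scheiderer. Second-order cone representation for convex sets in the plane. arXiv:2004.04196.

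[8] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[9] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[10] R. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

[11] J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[12] W. Pawłucki. Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.* 52, 2008.

[13] A. Engler, A. Prestel. *Valued Fields*. Springer, 2005.

[14] M. Raynaud. *Anneaux locaux henséliens*. Springer, 1970.

[15] J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[16] A. Hempel, P. Goulart, J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* 60, 2015.

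[17] M. Baes, M. Diehl, I. Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Automat. Control* 53, 2008.

[18] B. Amos, J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. ICML, 2017.

[19] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, A. Tsai. Implicit deep learning. arXiv:1908.06315.

[20] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. arXiv:2006.08591.

[21] X. Xie et al. Optimization induced equilibrium networks. arXiv:2105.13228.

[22] S. D. Mis, M. Lassas, M. de Hoop. Semialgebraic neural networks: From roots to representations. arXiv:2501.01564.

[23] K. Liu, J. Hu, W. Peng. SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355.

[24] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.

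[25] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.* 27, 1994.

[26] L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, 2002.

[27] N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

## Appendix A: Rules for Conic Kernels and Nash Lattices

Conic kernels are preserved by sums, transposition, pullback along any map, and multiplication by $ab'$ for functions $a,b\ge0$. They include every such product $ab'$, and also
$$(\Delta g)^2=\operatorname{tr}\left[\begin{pmatrix}g^2&g\\g&1\end{pmatrix}\begin{pmatrix}1&-g'\\-g'&g'^2\end{pmatrix}\right].$$
The next lemma adapts a device of Scheiderer [7, 8].

**Lemma 1.** Let $e=\sum_ia_ib_i'$ be a finite sum with $\sum_i\sup|a_i|\sup|b_i|\le\delta$. Then
$$e\,\Delta g\,\Delta h\preceq\tfrac\delta2\big((\Delta g)^2+(\Delta h)^2\big).$$
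The matrix entries in the corresponding representation (3) can be taken to be polynomials in $a_i,b_i,g,h$.

*Proof.* For constants $\bar a\ge|a|$ and $\bar b\ge|b|$,
$$2(\bar a\bar b\pm ab')=(\bar a+a)(\bar b\pm b')+(\bar a-a)(\bar b\mp b').$$
Hence $\delta\pm e$ are sums of products of nonnegative functions of $x$ and of $x'$. The difference between the two sides of the claim is
$$\tfrac14(\delta-e)(\Delta(g+h))^2+\tfrac14(\delta+e)(\Delta(g-h))^2.\qquad\square$$

We also use two rules for Nash lattices.

**Substitution.** Let $\mathcal L$ be a Nash lattice, let $t\ge0$, and let $\phi:\{t>0\}\to D$ satisfy $t,t\phi_i\in\mathcal L$. Then $t\,g(\phi)\in\mathcal L$ for every $g\in\mathcal N(D)$. Indeed, the functions $g$ with this property form a Nash lattice containing the affine functions. The case $t=1$ is composition.

**Patching.** Let $g$ be defined on closed cubes $Q_1,\dots,Q_s$ whose concentric open half-size cubes cover a compact set $K\subset\mathbb R^n$. Choose continuous piecewise affine functions $\beta_i$ with values in $[0,1]$, equal to $1$ on the half-size cube and to $0$ outside $Q_i$. Near $K$,
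$$g=\sum_i\beta_i\prod_{j<i}(1-\beta_j)\cdot(g\circ\Pi_{Q_i}).\tag{5}$$
Members of $\mathcal N(Q_i)$ are bounded, and a product of bounded functions is a perspective with $t=1$. So if $g|_{Q_i}\in\mathcal N(Q_i)$ for every $i$, the right-hand side of (5) belongs to $\mathcal N(\mathbb R^n)$.

## Appendix B: Proof of Theorem 1

A linear change of variables gives $1\Rightarrow2$, and iteration (2) gives $2\Rightarrow3$. We prove $4\Rightarrow1$ in B.1 and B.2, and $3\Rightarrow4$ in B.3.

### B.1 Complementary Kernels

A *complementary kernel* on a set $U$ is a conic kernel $T$ that vanishes on the diagonal, together with a representation (3). Let $E(T)$ be the span of the entries of all $A_j$ and $B_j$. For a linear functional $\mu$ on the functions on $U$, put
$$T[\mu]=\sum_j\operatorname{tr}\big(\mu(A_j)\mu(B_j)\big).$$
This is the result of applying $\mu$ to each argument of $T$ in turn. Any expansion $T=\sum a_ib_i'$ therefore gives $T[\mu]=\sum\mu(a_i)\mu(b_i)$.

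Let $V$ be a finite-dimensional space of functions. Call $T$ *definite over $V$* if $T[\mu]>0$ whenever $\mu$ vanishes on $V$ but not on $E(T)$. Let $\operatorname{cl}V$ be the union of the spaces $V+E(T)$ over all such $T$, including the empty sum. Sums of definite kernels are definite, so $\operatorname{cl}V$ is a vector space. It increases with $V$.

**Lemma 2.** Let $V_1=V+\operatorname{span}(g_1,\dots,g_r)$. Suppose that a complementary kernel $T$ satisfies $E(T)\subset\operatorname{cl}V_1$ and, for some $c>0$,
$$T[\mu]\ge c\sum_i\mu(g_i)^2\quad\text{whenever }\mu|_V=0.$$
Then $\operatorname{cl}V_1=\operatorname{cl}V$. In particular, this equality holds if all $g_i$ lie in $\operatorname{cl}V$.

*Proof.* Given $f\in\operatorname{cl}V_1$, choose $T_1$ definite over $V_1$ such that $V_2=V_1+E(T_1)$ contains $f$ and $E(T)$. On the unit sphere of $(V_2/V)^*$ we have $T[\mu]\ge0$. Where equality holds, $\mu$ vanishes on $V_1$, so $T_1[\mu]>0$.

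By compactness, $(T+\varepsilon T_1)[\mu]>0$ on the whole sphere for small $\varepsilon>0$. Thus $T+\varepsilon T_1$ is definite over $V$, and no nonzero functional on $V_2/V$ annihilates its entries. Hence $V+E(T+\varepsilon T_1)=V_2\ni f$.

For the last assertion, take $T$ definite over $V$ with all $g_i\in V+E(T)$. $\square$

**Lemma 3.** The space $\operatorname{cl}V$ is a Nash lattice.

*Proof.* By Lemma 2, we may adjoin finitely many elements of $\operatorname{cl}V$ to $V$ at any time.

*Maxima.* For $a\in V$, let $a_\pm=\max(\pm a,0)$ and $T=a_+a_-'$. If $\mu(a)=0$, then $T[\mu]=\mu(a_+)^2$. Lemma 2 gives $a_+\in\operatorname{cl}V$.

*Products.* Let $1,a\in V$ with $a$ bounded, and rescale so that $|a|\le1/\sqrt6$. The kernel (4) has entries in $\operatorname{span}(1,a,c,ac,a^2)$ and expands to
$$1+cc'-7aa'-2c^2c'^2+4(ac)(a'c')+6a^2a'^2.$$
If $\mu(1)=\mu(a)=0$, then $\mu(c^2)=-\mu(a^2)$, so
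$$T[\mu]=\mu(c)^2+4\mu(ac)^2+4\mu(a^2)^2.$$
Hence $a^2\in\operatorname{cl}V$. By polarization, the bounded elements of $\operatorname{cl}V$ form a ring whenever $1\in V$.

*Nash functions.* Let $\phi:U\to K$, with $K$ and $\Phi$ as in Definition 2, and put $V_\phi=\operatorname{span}(1,\phi_1,\dots,\phi_n)$. We claim that $\Phi(\phi)\in\operatorname{cl}V_\phi$.

Fix a point of $K$ and translate it to the origin. By the Artin–Mazur description of Nash functions [9, Ch. 8], $\Phi$ is locally a component of a solution $\zeta(X)$ of a square polynomial system whose Jacobian in $\zeta$ is invertible. Subtract the affine Taylor polynomial from $\zeta$ and multiply the system by the inverse of that Jacobian at the base point. The system becomes $\zeta=p(X,\zeta)$, where the polynomial map $p$ has no constant or linear terms.

Take $X=\Pi_Q(\phi)$ for a small cube $Q$ about the origin, and put $w=(X,\zeta(X))$. Then $\Delta\zeta_i=\sum_ke_{ik}\Delta w_k$, where the $e_{ik}$ are polynomials in $(w,w')$ without constant term. For small $Q$, Lemma 1 gives
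$$\|\Delta\zeta\|^2=\sum_{i,k}e_{ik}\Delta\zeta_i\Delta w_k\preceq\tfrac12\|\Delta w\|^2.$$
Thus $T=\|\Delta X\|^2-\|\Delta\zeta\|^2$ is complementary. Its entries are polynomials in $w$, so they lie in $\operatorname{cl}\operatorname{span}(1,w)$ by the previous step.

If $\mu$ annihilates $1$ and $X$, then $T[\mu]=2\sum_i\mu(\zeta_i)^2$. Lemma 2 yields $\zeta_i\in\operatorname{cl}\operatorname{span}(1,X)$, and hence $\Phi(\Pi_Q\phi)\in\operatorname{cl}V_\phi$. Formula (5) proves the claim.

*Perspectives.* Apply the claim on $\{t>0\}$ to obtain a kernel $T$, definite over $V_\phi$, with $\Phi(\phi)\in V_\phi+E(T)$. Multiply all its matrices by $t$ and extend them by zero. The value of the new kernel at $\mu$ is the value of $T$ at the functional $g\mapsto\mu(tg)$. The new kernel is therefore definite over $tV_\phi$, and $t\Phi(\phi)\in\operatorname{cl}(tV_\phi)$. If $t,t\phi_i\in\operatorname{cl}V$, this space is contained in $\operatorname{cl}V$. $\square$

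### B.2 Construction of the Quadratic Problem

Let $V$ be the space of affine functions on $\mathbb R^d$, and assume statement 4. By Lemma 3, there is a kernel $T$, definite over $V$, such that $V+E(T)$ contains the components of $f$. By adding its transpose, we may assume that $T$ is symmetric.

Stack its matrices into $A(x),B(x)\in\mathbb S=(\mathsf S^2_+)^N$. Let $g=(g_1,\dots,g_r)$ be a basis of $V+E(T)$ modulo $V$. In orthonormal coordinates, write
$$A=Mg+\text{affine},\qquad B=Yg+\text{affine}.$$
Symmetry and definiteness of $T$ imply that $M^\top Y$ is symmetric positive definite. In particular, $M$ is injective. Following the multiple secant construction of quasi-Newton methods [10], set
$$P=Y(M^\top Y)^{-1}Y^\top+\big(I-M(M^\top M)^{-1}M^\top\big).$$
Then $PM=Y$. Both summands are positive semidefinite. A vector in both kernels has the form $Mv$ with $Y^\top Mv=0$, so it is zero. Hence $P$ is positive definite.

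The function $q=B-PA$ is affine, and
$$A(x)\in\mathbb S,\qquad PA(x)+q(x)=B(x)\in\mathbb S,\qquad\langle A(x),B(x)\rangle=0.$$
Since $\mathbb S$ is self-dual, these are the optimality conditions of (1). Thus $z^*=A$.

As $M$ is injective, $f$ is an affine function of $(z^*,x)$. To recover $x$ from the solution as well, append independent blocks that project $\pm x_iI$ onto $\mathsf S^2_+$. Finally, a linear change of variables replaces each $\mathsf S^2_+$ by $C_\alpha^{(3)}$. This proves $4\Rightarrow1$.

### B.3 Fixed Points over Semidefinite Cones

**Lemma 4.** Let $\mathbb S=\prod_j\mathsf S^{n_j}_+$, and let $H(\theta,z)$ be Nash near $(\theta_0,z_0)$. Suppose that $z_0=\Pi_{\mathbb S}H(\theta_0,z_0)$ and that $W=\partial_zH(\theta_0,z_0)$ satisfies $\|W\|_2<1$. Then the unique local solution $z(\theta)$ of $z=\Pi_{\mathbb S}H(\theta,z)$ has components in $\mathcal N(Q)$ for a small cube $Q$ about $\theta_0$.

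*Proof.* The local solution exists and is continuous by the contraction principle. We use induction on $\sum n_j$, the case $0$ being trivial. Put $s_0=H(\theta_0,z_0)$.

*Case 1: $s_0\ne0$.* We use the standard reduction to the kernel of $s_0$ (cf. [11]). For $s$ near $s_0$, split the spectrum of each block into the clusters arising from the positive, zero and negative eigenvalues of $s_0$. Their spectral projections are Nash in $s$. Let $p_+(s)$ be the projection for the positive cluster, and let $O(s)$ be a Nash orthonormal frame for the zero cluster. Define, block by block,
$$c(s)=O(s)^\top sO(s),\qquad\Gamma(s,y)=s\,p_+(s)+O(s)\,y\,O(s)^\top.$$
Then $\Pi_{\mathbb S}s=\Gamma(s,\Pi_{\mathbb S_0}c(s))$, where $\mathbb S_0$ is a product of semidefinite cones of smaller total order.

At $(s_0,0)$, the derivative $J=\partial_y\Gamma$ is the isometric inclusion of the kernel blocks, and $\partial_sc=J^\top$. In an eigenbasis of $s_0$, the derivative $D=\partial_s\Gamma$ multiplies each entry by a divided difference. These multipliers lie in $[0,1]$ and vanish on the kernel blocks.

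Thus $I-WD$ is invertible, and $s=H(\theta,\Gamma(s,y))$ has a local Nash solution $s=S(\theta,y)$. For a direction $\eta$, the vector $v=\partial_yS(\theta_0,0)\,\eta$ satisfies $v=W(Dv+J\eta)$. Hence
$$\|v\|^2\le\|W\|_2^2\big(\|v\|^2-\|J^\top v\|^2+\|\eta\|^2\big),$$
which implies $\|J^\top v\|\le\|W\|_2\|\eta\|$.

The function $y(\theta)=\Pi_{\mathbb S_0}c(H(\theta,z(\theta)))$ solves $y=\Pi_{\mathbb S_0}c(S(\theta,y))$. We have just shown that the induction hypothesis applies to this equation. Since $z=\Gamma(S(\theta,y),y)$, the conclusion follows.

*Case 2: $s_0=0$.* Here $z_0=0$. Write $H(\theta,z)=h(\theta)+\widetilde W(\theta,z)z$, with $h,\widetilde W$ Nash, $h(\theta_0)=0$ and $\widetilde W(\theta_0,0)=W$. Consider
$$\hat z=\Pi_{\mathbb S}\big(\omega+\widetilde W(\theta,t\hat z)\hat z\big)$$
for parameters $(\theta,t,\omega)$ near the compact set $K=\{\theta_0\}\times\{0\}\times\{\|\omega\|_\infty=1\}$. The right-hand side is a contraction of a fixed large ball.

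At a parameter in $K$, the argument of $\Pi_{\mathbb S}$ at the fixed point is nonzero, since otherwise $\hat z=0$ and then $\omega=0$. By Case 1 and patching, $\hat z$ agrees near $K$ with a map whose components lie in $\mathcal N$.

Now take $t=\|h(\theta)\|_\infty$. By homogeneity of $\Pi_{\mathbb S}$,
$$z(\theta)=t\,\hat z(\theta,t,h/t),$$
with value zero where $t=0$. The functions $t$, $t\theta_i$, $t^2$ and $h_i$ lie in $\mathcal N(Q)$, so substitution finishes the proof. $\square$

In statement 3, regard the fixed point as a function of $b$. It is positively homogeneous. By Lemma 4 and patching, its restriction to $\{\|b\|_\infty=1\}$ has components in $\mathcal N$. Substitution with $t=\|b(x)\|_\infty$ proves $3\Rightarrow4$, and Theorem 1 follows.

For Corollary 1, use substitution, Example 1 and patching, together with the choice $P=I$, $q(x)=-x$ in statement 2. $\square$

## Appendix C: Proof of Theorem 3

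Call $g$ *certified on $U\subset\mathbb R^d$* if $(\Delta g)^2\preceq\lambda\|\Delta x\|^2$ on $U$ for some $\lambda$. We write $a\lesssim b$ if $|a|\le C|b|$ for a constant $C$. Induction on $d$ will reduce the theorem to the operations in the next lemma.

### C.1 Operations on Certified Functions

**Lemma 5.**

(a) The functions certified on $U$ form a Nash lattice containing the affine functions.

(b) Let $c,u,v>0$ be certified, let $r>0$ be rational, and put $m=c(u/v)^r$. If $u\lesssim v$, $c\lesssim v$ and $m\lesssim u$, then $m$ is certified.

*Proof.* (a) The parallelogram identity shows that certified functions form a vector space, which contains the constants and coordinates. By Lemma 3, it suffices to show that $\operatorname{cl}V$ is certified whenever $V=\operatorname{span}(v_i)$ is.

Let $T$ be definite over $V$, and let $g\in V+E(T)$. On the dual of this space, the quadratic form $T[\mu]+\lambda\sum\mu(v_i)^2-\varepsilon\mu(g)^2$ is positive definite for suitable $\lambda,\varepsilon>0$. Write it as $\sum\mu(h_i)^2$, and take $\mu$ to be evaluation at $x$ minus evaluation at $x'$. This gives
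$$\lambda\sum(\Delta v_i)^2-\varepsilon(\Delta g)^2=T(x,x')+T(x',x)+\sum(\Delta h_i)^2,$$
so $g$ is certified.

(b) Let $t>0$ be certified, let $\phi$ be bounded, and put $g=t\phi$. Then
$$tt'(\Delta\phi)^2=(\Delta g)^2-(\phi+\phi')\Delta g\Delta t+\phi\phi'(\Delta t)^2.$$
By Lemma 1, applied after rescaling $g$ and $t$, the last two terms together lie between $\pm\big(\frac12(\Delta g)^2+C(\Delta t)^2\big)$ in the order $\preceq$. Therefore
$$t\phi\text{ is certified}\iff tt'(\Delta\phi)^2\preceq\lambda\|\Delta x\|^2\text{ for some }\lambda.\tag{6}$$

Put $\tau=u/v$, $r=n/s$, $\sigma=\tau^{1/s}$ and $\omega=\tau^{\max(1-r,0)}$. With $h_k=\sum_{i+j=k-1}\sigma^i\sigma'^j$, we have $\Delta(\tau^r)=h_n\Delta\sigma$ and $\Delta\tau=h_s\Delta\sigma$.

Every monomial in $\omega\omega'h_n^2$ has degree at least $2s-2$ in $(\sigma,\sigma')$, while $h_s^2$ contains every monomial of degree $2s-2$ with a positive coefficient. Since $\sigma$ is bounded,
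$$\omega\omega'(\Delta(\tau^r))^2\preceq C(\Delta\tau)^2.$$
The hypotheses give $c\lesssim v\omega$, so $cc'(\Delta(\tau^r))^2\preceq C\,vv'(\Delta\tau)^2$ with a larger constant. Now apply (6) first to $u=v\tau$ and then to $m=c\tau^r$. $\square$

### C.2 Preparation of Semialgebraic Germs

A *gap* is a function $\pm(x_j-\xi)$, where $\xi$ is a globally Lipschitz semialgebraic function of the other coordinates. We use two known facts.

**(F1) Lipschitz cells [12].** Up to a nowhere dense set, every bounded open semialgebraic set is a finite disjoint union of *Lipschitz cells*. Each has the form $\{\ell_1>0,\dots,\ell_{2d}>0\}$ for gaps $\ell_i$. On each, a semialgebraic $C^1$ function with bounded gradient is Lipschitz.

Here and below, Lipschitz semialgebraic functions are extended globally by McShane's formula, which preserves semialgebraicity.

**(F2) Henselization [13, 14].** Let $F\subset R$ be an algebraic extension of valued fields with the same value group and the same residue field, of characteristic zero. If $R$ is henselian, it is the henselization of $F$. Let $\mathcal O_F$ be the valuation ring of $F$. Each element of the valuation ring of $R$ then has the form $h_1(\zeta)/h_2(\zeta)$, where $h_i\in\mathcal O_F[Z]$ and $h_2(0)$ is a unit. Here $\zeta$ lies in the maximal ideal and is a root of a polynomial over $\mathcal O_F$ whose linear coefficient is a unit.

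Fix an open cube $Q\subset\mathbb R^d$ and an ultrafilter $\mathcal U$ of semialgebraic sets that contains $Q$ and no nowhere dense set. Identify semialgebraic functions that agree on a member of $\mathcal U$. These *germs* form a real closed field $R$, algebraic over $\mathbb R(x)$ [9, Ch. 7], on which partial derivatives are defined.

Write $a\ll b$ if $|a|\le\varepsilon|b|$ for every real $\varepsilon>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Call $a$ *infinitesimal* if $a\ll1$. The bounded germs form a henselian valuation ring with residue field $\mathbb R$. By (F1), a germ has a globally Lipschitz representative exactly when its gradient is bounded.

Let $R_0$ be the real closed subfield of germs depending only on $\tilde x=(x_1,\dots,x_{d-1})$. Note that $x_d\notin R_0$. For $\theta\in R_0$, a *$\theta$-monomial* is a germ $a|x_d-\theta|^r$ with $a\in R_0$ and $r\in\mathbb Q$. There are two cases.

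- **Case I.** For some $\theta\in R_0$, there is no $a\in R_0$ with $x_d-\theta\asymp a$. Call such a $\theta$ a *center*. Then $x_d-\theta\lesssim x_d-\eta$ for all $\eta\in R_0$, because the two terms of $(x_d-\theta)+(\theta-\eta)$ have different valuations.
- **Case II.** There is no center. Then each $\theta\in R_0$ admits $\eta\in R_0$ with $x_d-\eta\ll x_d-\theta$. Indeed, if $x_d-\theta\asymp a\in R_0$, take $\eta=\theta+\kappa a$, where $\kappa\in\mathbb R$ is the residue of $(x_d-\theta)/a$.

**Lemma 6.** Let $g_1,\dots,g_k$ be bounded germs. Below, the $\Phi_i$ are Nash germs at the origin and all their arguments are infinitesimal.

In Case I, let $\theta$ be any center. Every nonzero germ is $\asymp$ to a $\theta$-monomial, and $g_i=\Phi_i(m_1,\dots,m_n)$ for some $\theta$-monomials $m_j$.

In Case II, every nonzero germ is $\asymp$ to an element of $R_0$, and $g_i=\Phi_i(u,(x_d-\theta)/\rho)$ for some $\theta,\rho\in R_0$ with $\rho>0$ and some tuple $u$ in $R_0$.

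*Proof.* In Case I, let $F$ be the field generated by the $\theta$-monomials. Nonzero monomials with different exponents have different valuations. Every nonzero element of $F$ is therefore a monomial times $(1+\sum m_i)/(1+\sum m_j)$, with infinitesimal monomials in the sums.

In Case II, let $F=R_0(x_d)$. Given finitely many nonzero elements of $F$, let $\Lambda\subset R_0(\sqrt{-1})$ be a nonempty finite set containing their zeros and poles. Choose $\theta$ with $x_d-\theta\ll x_d-\operatorname{Re}\zeta$ for all $\zeta\in\Lambda$, and put $\rho=\min_{\zeta\in\Lambda}|\theta-\zeta|$. Then $z=(x_d-\theta)/\rho$ is infinitesimal, and
$$x_d-\zeta=(\theta-\zeta)\Big(1+\frac{\rho}{\theta-\zeta}\,z\Big).$$
Each given element is thus an element of $R_0$ times $p_1(z)/p_2(z)$, where the polynomials $p_i$ have bounded coefficients in $R_0$ and constant term $1$.

In both cases the value group of $F$ is divisible. Since $R/F$ is algebraic, the two value groups agree, which proves the assertions about $\asymp$. By (F2) and the implicit function theorem, each $g_i$ is a Nash germ evaluated at finitely many infinitesimal elements of $F$. Substitute the expressions above for these elements, and split each bounded coefficient into a real number and an infinitesimal. $\square$

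**Lemma 7.**

(a) If the germ $\theta$ does not depend on $x_i$, some gap $\ell$ satisfies $\ell\lesssim x_i-\theta$.

(b) For every $a\in R$, some gap $\ell$ satisfies $\ell\,\|\nabla a\|\lesssim a$. If $a\in R_0$ and $d\ge2$, one can take $\ell\in R_0$.

(c) After a permutation of the coordinates, every gap $\ell$ admits a Lipschitz $\xi\in R_0$ with $x_d-\xi\lesssim\ell$.

*Proof.* (a) By (F1), some Lipschitz cell in $\mathcal U$ avoids the graph $x_i=\theta$. On this cell, the minimum of the defining gaps is at most a constant times the distance to the complement. That distance is at most $|x_i-\theta|$.

(b) Assume $a\ne0$. In either case, Lemma 6 gives $a=m_0\Phi(m_1,\dots,m_n)$ with $\Phi(0)\ne0$ and $\theta$-monomials $m_j$, infinitesimal for $j\ge1$. The operator $(x_d-\theta)\partial_d$ multiplies each monomial by a rational number, so $(x_d-\theta)\partial_da\lesssim a$. Do this for each coordinate, apply (a), and take the smallest gap. For $a\in R_0$, argue in $d-1$ variables.

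(c) Suppose that the assertion fails for every choice of last coordinate $x_j$. Then for each $j$ some gap $\ell_j$ is $\ll$ every gap of the form $x_j-\xi$. The smallest of $\ell_1,\dots,\ell_d$ is then $\ll$ every gap, including itself. This is impossible, because gaps are nonzero germs. $\square$

### C.3 The Local Step

The theorem is trivial for $d=0$. Assume it in dimension $d-1$, and order the coordinates as in Lemma 7(c). Call a germ certified if it is certified on some member of $\mathcal U$. By induction, all Lipschitz germs in $R_0$ are certified, and so are all gaps. We show that the germ of $f$ is certified.

**Case I.** By Lemma 7(a) and (c), there is a Lipschitz center $\xi$. The germ $y=|x_d-\xi|$ is certified and is $\lesssim$ every gap.

We first show that every monomial $m=ay^r\lesssim y$, with $0<a\in R_0$, is certified. Lemma 7(b) gives a positive Lipschitz $b\in R_0$ with $y\lesssim b$ and $b\|\nabla a\|\lesssim a$. For $d=1$, take $b=1$.

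- If $r=0$, then $\|\nabla a\|\lesssim a/b\lesssim1$, so $m=a$ is certified by induction.
- If $0<r\le1$, put $c=ab^r$. Then $c\lesssim y(b/y)^r\lesssim b$ and $\|\nabla c\|\lesssim c/b\lesssim1$. Lemma 5(b) applies to $m=c(y/b)^r$.
- If $r>1$, first replace $b$ by $\min(b,a^{-1/(r-1)})$. The new $b$ is still Lipschitz and still satisfies both inequalities imposed on $b$. Now $c=ab^r\le b$, and we conclude as before.
- If $r<0$, put $c=a^{1/(1-r)}\lesssim y$. Then $\|\nabla c\|\lesssim c/b\lesssim1$. Lemma 5(b) applies to $m=c(c/y)^{-r}$.

The function $f_0=f(\tilde x,\xi(\tilde x))$ is certified by induction, and $f-f_0\lesssim y$. Unless $f=f_0$, Lemma 6 gives
$$f-f_0=m_0\Phi(m_1,\dots,m_n),\qquad 0<m_0\lesssim y,$$
with infinitesimal monomials $m_1,\dots,m_n$. The monomials $m_0$ and $m_0m_j$ are all $\lesssim y$, and hence certified. By Lemma 5(a), so is the perspective $f-f_0$.

**Case II.** Lemma 6 gives
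$$f=H(u,z),\qquad\partial_df=G(u,z),\qquad z=(x_d-\theta)/\rho.$$
These identities hold on an open cylindrical cell in $\mathcal U$, bounded by graphs $\theta_1(\tilde x)<x_d<\theta_2(\tilde x)$. We may assume that $(u,z)$ stays there in a box about the origin on which $H$ and $G$ are analytic.

Varying $x_d$ and using the identity theorem gives $\partial_ZH(u,Z)=\rho G(u,Z)$ for all small $Z$. Expand $H(U,Z)=\sum_kH_k(U)Z^k$. Comparing coefficients shows that $\kappa_k=H_k(u)/\rho\in R_0$ is bounded for every $k\ge1$.

The ring of Nash germs is Noetherian and local, so its ideals are closed in the adic topology. Consequently,
$$H-H_0=\sum_{k=1}^NH_kJ_k$$
for some $N$ and Nash germs $J_k(U,Z)$. Their divided differences
$$J_k^*(U,Z,Z_0)=\frac{J_k(U,Z)-J_k(U,Z_0)}{Z-Z_0}$$
are also Nash germs.

Choose one gap $\ell$ satisfying Lemma 7(b) for all of $u_i$, $\kappa_1,\dots,\kappa_N$, $\rho$ and $x_d-\theta$. By the defining property of Case II and Lemma 7(a) and (c), there are Lipschitz $\xi,\eta\in R_0$ with
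$$x_d-\xi\ll x_d-\eta\ll\min\big(|\ell|,\ |x_d-\theta|,\ |x_d-\theta_1|,\ |x_d-\theta_2|\big).$$
Put
$$b=|\xi-\eta|,\qquad\tau=\frac{x_d-\xi}b,\qquad\epsilon=\frac b\rho,\qquad z_0=\frac{\xi-\theta}\rho.$$
Then $b\in R_0$ is Lipschitz and $b\asymp x_d-\eta$. The germs $\tau,\epsilon,z_0$ are infinitesimal, and $z=z_0+\epsilon\tau$. Since $\theta_1<\xi<\theta_2$, we have $f(\tilde x,\xi)=H(u,z_0)$. Therefore
$$f=f(\tilde x,\xi)+b\,\tau\sum_{k=1}^N\kappa_kJ_k^*(u,z_0+\epsilon\tau,z_0).\tag{7}$$

Each $a\in\{u_i,\kappa_k,\epsilon,z_0\}$ is a bounded element of $R_0$ with $b\|\nabla a\|\lesssim1$. For $u_i$ and $\kappa_k$, this follows from the choice of $\ell$. For $\epsilon$ and $z_0$, it follows from
$$b\lesssim\rho,\qquad b\|\nabla\rho\|\lesssim\rho,\qquad b\|\nabla\theta\|\lesssim x_d-\theta\lesssim\rho.$$
Thus every product $ba$ is a Lipschitz element of $R_0$, and is certified. So are $b$, $b\tau=x_d-\xi$ and $f(\tilde x,\xi)$. The last term of (7) is a perspective with $t=b$, so $f$ is certified by Lemma 5(a).

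### C.4 The Global Step

Every ultrafilter considered above contains a set on which $f$ is certified. Finitely many such sets cover $Q$ up to a nowhere dense set. Otherwise their complements, together with $Q$ and all dense open semialgebraic sets, would generate a proper filter, and an ultrafilter extending it would contradict C.3.

By (F1), there are therefore disjoint Lipschitz cells $U_1,\dots,U_s$, with union dense in $Q$, on each of which $f$ is certified.

For each defining gap $\ell=\pm(x_j-\xi)$ of these cells, let $\pi_\ell x$ be the point obtained by replacing $x_j$ with $\xi$. Let $L$ be a Lipschitz constant of $f$, and set
$$g=\max_\ell\big(f\circ\pi_\ell-L|\ell|\big),\qquad h=f-g.$$
By induction and Lemma 5(a), $g$ is certified on $Q$. Moreover, $g\le f$, with equality wherever some $\ell$ vanishes. Thus $h=\sum_ih\mathbf 1_{U_i}$ on $Q$. Since $h$ is Lipschitz and $h\circ\pi_\ell=0$, we also have $|h|\le C|\ell|$ for every $\ell$.

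Fix $i$, and let $\delta$ be the positive part of the minimum of the gaps defining $U_i$. Then $\delta$ is certified on $Q$ and vanishes outside $U_i$, and $|h|\le C\delta$ on $U_i$. Split $Q\times Q$ according to which of the two points lie in $U_i$.

- If both do, use the certificate for $h$ on $U_i$.
- If neither does, then $\Delta(h\mathbf 1_{U_i})=0$.
- If exactly one does, then $C^2(\Delta\delta)^2-(\Delta(h\mathbf 1_{U_i}))^2$ is a nonnegative function of that point alone. Add it to the certificate for $C\delta$.

Choose a common $\lambda$, multiply these certificates by the relevant indicator functions, and add them. This certifies $h\mathbf 1_{U_i}$ on $Q$, and hence $f$. $\square$

## Appendix D: Proof of Theorem 2

The projection onto a nonempty closed convex semialgebraic set is Lipschitz and semialgebraic, which proves one direction. For the other, let $f$ be semialgebraic and $L$-Lipschitz.

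**Step 1: bounded coordinates.** Put $F(s,v)=sf(v/s)$ for $0<s\le1$ and $\|v\|<1$. This map is bounded and $L$-Lipschitz in $v$. We claim that $F(\sigma^n,v)$ is Lipschitz in $(\sigma,v)$ for some integer $n\ge2$.

Let $\Omega$ be a dense open semialgebraic set on which $f$ is $C^1$, and define
$$m(s)=\sup\{\|\partial_sF(s,v)\|:\ \|v\|<1,\ v/s\in\Omega\}.$$
This function is semialgebraic and at most $C/s$. Choose a semialgebraic curve $v(s)$ attaining the supremum to within $1$. For small $s$, the chain rule gives
$$m(s)\le1+\Big\|\frac d{ds}F(s,v(s))\Big\|+L\Big\|\frac{dv}{ds}\Big\|.$$
Bounded semialgebraic functions of one variable are monotone near $0$, so the right-hand side is integrable there. The Puiseux expansion of $m$ then gives $m(s)\le Cs^{1/n-1}$ for some $n\ge2$. Thus $F(\sigma^n,v)$ is locally Lipschitz on a convex domain, with derivative bounded almost everywhere. This proves the claim.

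**Step 2: a convex function.** Define
$$t=\sqrt{1+\|x\|^2},\qquad\sigma=t^{-1/n},\qquad w=(\sigma,x/t),\qquad\rho=t(2-\sigma),\qquad\beta=1-\tfrac1n.$$
Then $\nabla\rho=(2-\beta\sigma)x/t$. Consider the Bregman kernel $D=\rho-\rho'-\langle(\nabla\rho)',\Delta x\rangle$. We have
$$t-t'-\langle x'/t',\Delta x\rangle=\tfrac t2\big[(\Delta(1/t))^2+\|\Delta(x/t)\|^2\big].$$
Combining this with $s^n-ns+n-1=(s-1)^2\sum_{i=0}^{n-2}(n-1-i)s^i$ at $s=\sigma/\sigma'$ gives
$$D=\frac{t(\Delta\sigma)^2}{n\sigma'}\sum_{i=0}^{n-2}(n-1-i)\Big(\frac\sigma{\sigma'}\Big)^i+(2-\beta\sigma')\frac t2\big[(\Delta(1/t))^2+\|\Delta(x/t)\|^2\big].$$
Since $\sigma'\le1$ and $n\ge2$, it follows that
$$\tfrac t2\|\Delta w\|^2\preceq D.\tag{8}$$

**Step 3: points and normals.** The map $\psi=(\nabla\rho,f/\rho)$ is a bounded Lipschitz semialgebraic function of $w$, because $f/\rho=F(\sigma^n,x/t)/(2-\sigma)$. Put $M=1+\sup\|\psi\|$. The same properties hold for
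$$G=\big(\psi,\sqrt{M^2-\|\psi\|^2}\big).$$
Theorem 3, applied to its components as functions of $w$, gives $\|\Delta G\|^2\preceq\lambda\|\Delta w\|^2$.

Choose $0<\kappa<1/M$ with $\kappa^2\lambda\le1/2$, and define maps into $\mathbb R^{d+k+2}$ by
$$\nu=\big(\kappa G,\sqrt{1-\kappa^2M^2}\big),\qquad\pi=(x,0)-\kappa\rho\,\nu.$$
Since $\|\nu\|=1$, we have $\langle\nu,\nu'\rangle=1-\frac12\kappa^2\|\Delta G\|^2$. Therefore
$$\langle\nu',\pi'-\pi\rangle=\kappa D-\tfrac12\kappa^3\rho\,\|\Delta G\|^2.$$
By (8) and $\rho\le2t$, this kernel is conic. Write it in the form (3).

**Step 4: the set.** As in the factorization theorem of [15], let $\mathbb S_0$ consist of all $z$ for which there are $Y_j\in\mathsf S^2_+$ such that
$$\langle\nu(x'),\pi(x')-z\rangle=\sum_j\operatorname{tr}\big(Y_jB_j(x')\big)\quad\text{for all }x'\in\mathbb R^d.$$
These equations define an affine subspace of a finite-dimensional space, so $\mathbb S_0$ is second-order cone representable. The closure of a second-order cone representable set is again such a set [7, Cor. 1.9]. Let $\mathbb S$ be the closure of $\mathbb S_0$.

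Taking $Y_j=A_j(x)$ shows that $\pi(x)\in\mathbb S$. Every $z\in\mathbb S$ satisfies $\langle\nu(x),z-\pi(x)\rangle\le0$, and $(x,0)-\pi(x)$ is a positive multiple of $\nu(x)$. Hence $\Pi_{\mathbb S}(x,0)=\pi(x)$. Coordinates $d+1,\dots,d+k$ of this point equal $-\kappa^2f(x)$, which completes the proof. $\square$

## Appendix E: Related Works

The closest earlier work falls into four groups.

- *Cone activations.* Li et al. [1] introduced the MPU, its interpretation through PGD, and the hierarchy examined here. Their expressivity theorem compares an MPU with shallow ReLU networks. SOC-ICNN [23] builds convex networks whose outputs are SOCP value functions.

- *Optimization and equilibrium layers.* Every continuous piecewise affine map is obtained from a parametric linear program [16], and OptNet [18] studies the expressivity of QP layers. General continuous maps can be obtained from parametric convex programs when the convex data are unrestricted [17], whereas Theorem 1 fixes both the cone and the quadratic form of the objective. Well-posedness, composition and optimization interpretations of equilibrium networks are studied in [19, 20, 21]. Mis, Lassas and de Hoop [22] represent semialgebraic functions by networks that integrate a differential equation.

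- *Conic representations.* Conic kernels are cone factorizations in the sense of Gouveia, Parrilo and Thomas [15]. Fawzi [3] and Averkov [4] proved the obstructions for sets recalled in the introduction. Scheiderer established second-order cone representability for closed convex semialgebraic sets in the plane [7], and for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature [8]. Lemma 1 and the local Nash estimate in Lemma 3 adapt his tensor method. Our results require no smoothness or curvature of the target map, and Theorem 1 additionally requires both factors of the kernel to be computed by the problem itself. Certifying Lipschitz bounds by quadratic inequalities is also the idea behind LipSDP [24].

- *Lipschitz semialgebraic geometry.* Appendix C uses Pawłucki's cell decomposition [12]. Lemmas 6 and 7 are variants of known preparation and gradient estimates. They follow Parusiński [25], the valuation-theoretic approach of van den Dries and Speissegger [26], and the preparation with Lipschitz centers of Nguyen and Valette [27].

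To our knowledge, Theorems 1–3 are new, as is the exact computation of the semidefinite projection in Corollary 1.
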